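# Distributed sparse quantile regression: the exact minimax error under a bit budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiround algorithms for sparse quantile regression reach the convergence rate of the global estimator by collecting $p$ real numbers from every machine in every round. We determine the best error attainable with a given number of bits, including its leading constant. Suppose that $n$ observations are spread over machines that send $B$ bits each on average, the coefficient vector is $s$-sparse, the covariates are normalized, and the unknown Hessian has smallest eigenvalue at least $\kappa$. Under explicit growth conditions, the minimax squared error at quantile level $\tau$, measured in probability, is asymptotically

$$\frac{\tau(1-\tau)}{\kappa^2}\,\frac sn\,\max\Big\{2\log\frac ps,\ \frac{c_\star\,p}{B\log 4}\Big\},$$

where $c_\star$ is the value of a stopping problem for Brownian motion. Hence there is a sharp threshold at $c_\star p/\{\log 16\cdot\log(p/s)\}$ bits per machine. Above it, distributing the data costs nothing, even in the constant. Below it, no interactive protocol attains the centralized minimax error. The estimator requires only that the master's sample size grow faster than $s\log(p/s)$.

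Keywords: quantile regression, high-dimensional data, distributed estimator, communication constraint, exact minimax constant

## 1. Introduction

When a data set is stored on many machines, the accuracy of an estimator has to be weighed against the communication it needs. We study a system of one master and $K-1$ workers, in which the workers report to the master. Our subject is quantile regression (QR), introduced by Koenker and Bassett (1978), which accommodates heavy tails and heteroscedasticity. The model is

$$Y=\mathbf X^\top\beta_0+\varepsilon,\qquad P(\varepsilon\le0\mid\mathbf X)=\tau,\tag{1.1}$$

where $\beta_0\in R^p$ has at most $s$ nonzero entries. The master holds $n_1$ of the $n$ independent observations.

A widely used approach combines the pooled gradient with the master's Hessian, as in Jordan et al. (2019). Chen et al. (2020) developed it for QR with errors independent of the covariates. Jiang and Yu (2021) removed this independence by convolution smoothing. Their main high-dimensional result, Theorem 4.2, gives the error $O_p(\sqrt{s\log(n\vee p)/n})$ after sufficiently many rounds, provided $s^{5/2}\log(n_1\vee p)=o(n_1)$. Tan et al. (2022) reach the global rate when $n_1\gtrsim s^2\log p$ and $n\gtrsim s^3\log p$; see also Wang and Shen (2024). In these methods each worker sends of order $p$ real numbers per round. Building on Fonseca and Nadler (2023), Chang et al. (2026) shorten the messages by voting on locally debiased estimates. They bound the order of the resulting error when the inverse Hessian has sparse rows.

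Bit budgets are better understood for the estimation of a sparse mean. Braverman et al. (2016) proved lower bounds for interactive protocols and transferred them to linear regression. For product distributions on the cube, the interactive minimax squared error has order $(s/n)\{\log(ep/s)+p/B\}$; see Acharya et al. (2022). These results hold up to constant factors. Without a communication constraint, the exact expression $2s\log(p/s)/n$ is known in Gaussian models (Donoho et al., 1992; Su and Candès, 2016).

Results on rates cannot tell whether a distributed estimator is as accurate as the best global one, or how many bits that takes. To answer this question we let the master observe each gradient coordinate as the drift of a Brownian motion, paying in bits for the observation time. It abandons a coordinate when a sequential test finds it negligible. Because the Hessian is not diagonal, a small gradient coordinate may hide a large coefficient. A closure step based on the master's Hessian corrects for this without enlarging the constant.

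The contributions are as follows.

(1) We construct an estimator that attains the error in the abstract (Theorem 3.1). It needs no minimum signal strength and no sparsity of the Hessian or of its inverse. The only condition linking $s$ and $n_1$ is $s\log(p/s)=o(n_1)$.

(2) We prove that no protocol has a smaller leading constant, however many rounds it uses (Theorem 4.1). This locates the exact budget at which global efficiency becomes possible (Corollary 4.2). To our knowledge, this constant has not been identified before, even for sparse means.

Section 2 introduces the tools. Section 3 presents the estimator, Section 4 the lower bound, and Section 5 a discussion. Proofs are in the Appendix.

Notation: Put $\sigma^2=\tau(1-\tau)$, $\ell=\log(p/s)$ and $[p]=\{1,\dots,p\}$. Logarithms are natural. The support of $\beta_0$ is $S$. For a vector $v$, $v_A$ is its restriction to $A$, and $\|v\|_{(s)}=\max_{|A|\le s}\|v_A\|_2$. The vector $[v]_s$ keeps the $s$ entries of largest magnitude and sets the others to zero. For a matrix, $\|\cdot\|$ is the spectral norm.

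## 2. Smoothing quantile regression under a bit budget

### 2.1. Smoothing on the master

Let $\rho_\tau(x)=x\{\tau-I(x<0)\}$. The population gradient and the Hessian at $\beta_0$ are

$$g(\beta)=E[\mathbf X\{I(Y\le\mathbf X^\top\beta)-\tau\}],\qquad \mathbf D=E\{f_{\varepsilon|\mathbf X}(0)\mathbf X\mathbf X^\top\}.$$

The master splits its sample into halves $M'$ and $M''$ and computes

$$\hat\beta^0=\Big[\arg\min_b\ \frac1{|M'|}\sum_{i\in M'}\rho_\tau(Y_i-\mathbf X_i^\top b)+\lambda_0\|b\|_1\Big]_s,$$

$$\mathbf H=\frac1{2h|M''|}\sum_{i\in M''}I(|Y_i-\mathbf X_i^\top\hat\beta^0|\le h)\,\mathbf X_i\mathbf X_i^\top,\qquad h=(s\ell/n_1)^{1/3}.$$

Given an iterate $\beta$ and an estimate $z$ of $g(\beta)$, the quadratic surrogate of Jiang and Yu (2021) leads to

$$\min_b\ z^\top(b-\beta)+\tfrac12(b-\beta)^\top\mathbf H(b-\beta)+\lambda\|b\|_1.\tag{2.1}$$

We use (2.1) only to build a pilot estimator.

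### 2.2. Gradient queries in a distributed system

Each worker holds $m$ observations, so $n=n_1+(K-1)m$. The machines share random numbers, and broadcasts from the master are free. The master reads the workers' bits one at a time. The sender of the next bit, and the decision to stop, are determined by the master's data, the shared randomness and the earlier bits. A *$B$-bit protocol* reads at most $KB$ bits in total.

We encode vectors by the Poisson functional representation of Li and El Gamal (2018). Let $Z_1,Z_2,\dots$ be shared standard normal vectors, and let $a_1<a_2<\cdots$ be the points of a shared unit-rate Poisson process. For a vector $w$, set

$$I(w)=\arg\min_i\ a_i\exp(-w^\top Z_i).\tag{2.2}$$

To send $v$, a worker takes $J_v=\max\{1,\lceil\|v\|_2^2/d_0\rceil\}$, where $d_0$ is a large constant. It transmits $J_v$ independent copies of $I(v/\sqrt{J_v})$ in a prefix code, each followed by a continuation bit. The master adds the selected normal vectors and divides by $\sqrt{J_v}$. The result has law $N(v,\mathbf I)$ and costs about $\|v\|_2^2/\log4$ bits (Lemma 2).

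At the current iterate $\beta$, **Query$(A,t,N)$** uses $k=\lceil N/m\rceil$ workers that have not yet spoken. Each averages $\mathbf X_i\{I(Y_i\le\mathbf X_i^\top\beta)-\tau\}$ over its sample, restricts the average to $A$, multiplies by $\sqrt{t/k}$ and encodes it. The master adds the decoded vectors and divides by $\sqrt{tk}$, obtaining

$$z_j=g_j(\beta)+\xi_j+t^{-1/2}G_j,\qquad j\in A.\tag{2.3}$$

Here $\xi_j$ is the sampling error, and the $G_j$ are independent standard normal variables. We write Query$(A,t)$ when $N=t$, and call $t|A|$ the *area* of the query. One unit of area costs about $\sigma^2/(m\log4)$ bits. The factor $\log 4$ is familiar from the Gaussian CEO problem (Oohama, 1998) and from bounds on Fisher information (Barnes and Özgür, 2021).

### 2.3. A stopping problem

Let $W$ be a standard Brownian motion and $T$ a possibly randomized stopping time. If $W$ is given drift $u$, the rule $T$ stops with probability

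$$\phi_T(u)=E\exp(uW_T-u^2T/2),$$

where $E$ refers to zero drift. Stopping will mean abandoning a coordinate, which causes squared error $u^2$. Nearly all coordinates have negligible drift, so the cost is governed by $ET$. Define

$$c_\star=\inf_{T:\,ET\le1}\ \sup_{u\in R}\ u^2\phi_T(u).\tag{2.4}$$

By Brownian scaling, the value under the constraint $ET\le a$ is $c_\star/a$. Lemma 6 shows that $2/e\le c_\star\le2\sqrt3/e$. Our target error $\psi$ is defined by

$$\mu^2=\frac{\sigma^2}{n}\max\Big\{2\ell,\ \frac{c_\star p}{B\log4}\Big\},\qquad \psi=\frac{\sqrt s\,\mu}{\kappa}.\tag{2.5}$$

## 3. Distributed sparse QR estimator

Fix $\tau\in(0,1)$ and $\kappa,L>0$. Let $\mathcal P$ be the class of distributions that obey (1.1), with $\beta_0$ $s$-sparse, and conditions **C1**–**C3** below.

**C1.** Almost surely, $f_{\varepsilon|\mathbf X}(0)\le L$ and $|f_{\varepsilon|\mathbf X}(x)-f_{\varepsilon|\mathbf X}(0)|\le L|x|$ for all $x$.

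**C2.** $EX_j^2\le1$ for every $j$, and $P(|v^\top\mathbf X|\ge Lx)\le2e^{-x^2/2}$ for all unit vectors $v$ and $x\geq0$.

**C3.** The smallest eigenvalue of $\mathbf D$ is at least $\kappa$.

The sizes vary with $n$ as follows.

**C4.** $s\to\infty$, $p/s\to\infty$, $s\ell=o(n_1)$, $m\le n_1=o(n)$ and $KB\ge p$.

**Remark 3.1.** After multiplying $\mathbf X$ by a constant, **C1**–**C3** follow from the density, sub-Gaussian and eigenvalue conditions of Jiang and Yu (2021). The normalization in **C2** fixes the scale of the constant. Condition **C4** allows a worker to hold a single observation.

Put $q=\max\{1,\min(p/B,\ell)\}$.

**Theorem 3.1.** *Assume **C4**. For every $\gamma>0$ there is a $B$-bit protocol such that, for all large $n$,*

$$\sup_{P\in\mathcal P}P\{\|\hat\beta-\beta_0\|_2>(1+\gamma)\psi\}\le\gamma.\tag{3.1}$$

*Each worker sends at most one message. The number of rounds is at most*

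$$\frac{2\log(n/n_1)}{\log\{n_1/(s\ell)\}}+C\log^2(eq),\tag{3.2}$$

*where $C$ depends only on $\tau,\kappa,L,\gamma$.*

For a comparison with Theorem 4.2 of Jiang and Yu (2021), suppose that $n_1\ge s\ell n^{c}$ for some $c>0$. Take $B=bp$, with $b>0$ fixed but arbitrarily small. The number of rounds is then bounded, and the error is at most $(1+\gamma)\kappa^{-1}\sqrt{2\sigma^2s\ell/n}$. With $O(\log^2\ell)$ rounds, the same error is attained with $B$ of order $p/\ell$. The master needs $n_1\gg s\ell$ observations in place of $n_1\gg s^{5/2}\log(n_1\vee p)$.

The protocol uses four routines, each run at the current $s$-sparse iterate $\beta$.

**Sieve$(A,\nu,M)$.** Let $i_0\ge1$ be the least integer with $2^{i_0}\ge\log q$. For $i=0,\dots,i_0-1$, run Query$(A,2^iM/\nu^2)$ and delete from $A$ every $j$ with $|z_j|\le\nu/2$.

**Close$(F,\nu,\gamma,M)$.** Add the support of $\beta$ to $F$, and repeat the following pass. Run Query$(F,M/\nu^2)$ and set $\hat\delta=\mathbf H_{F\times F}^{-1}z$, extended by zeros. Let $F^+$ consist of the $s$ indices outside $F$ at which $|(\mathbf H\hat\delta)_j|$ is largest. If $\|(\mathbf H\hat\delta)_{F^+}\|_2\le\gamma\sqrt s\,\nu$, return $\beta-\hat\delta$. Otherwise add $F^+$ to $F$.

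**Newton$(r',\omega)$.** Run Query$([p],C_2\omega s\ell/r'^2)$, solve (2.1) with $\lambda=\kappa r'/(20\sqrt s)$, and apply $[\cdot]_s$.

**Halve$(r,\omega)$.** Put $\nu=\kappa r/(12\sqrt s)$ and $M=C_2\omega$. Let $A$ be the output of Sieve$([p],\nu,M)$. Run Query$(A,M\ell/\nu^2)$ and set $F=\{j\in A:|z_j|>\nu/2\}$. Apply $[\cdot]_s$ to the output of Close$(F,\nu,1/3,M)$.

Sieve adapts distilled sensing (Haupt et al., 2011), and Close is a relative of orthogonal matching pursuit (Tropp, 2004). Coordinatewise sequential tests were used for support recovery by Malloy and Nowak (2014).

In Algorithm 1, $r_0\asymp\sqrt{s\ell/n_1}$. The constants $C_1,C_2,\Gamma,\Delta,J,U,M$ and the rule $T$ do not depend on $n$ and are chosen in the Appendix.

**Algorithm 1: Distributed sparse QR with a bit budget.**

1. Compute $\hat\beta^0$ and $\mathbf H$. If $r_0\le\psi$, return $\hat\beta^0$. Otherwise set $\beta=\hat\beta^0$, $r=r_0$ and $r_\star=\Gamma\sqrt s\,\mu$.
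2. While $r>\sqrt q\,r_\star$: put $r'=\max(C_1hr,\sqrt q\,r_\star)$, update $\beta$ by Newton$(r',\sqrt{\Gamma/q}\,r'/r_\star)$, and set $r=r'$.
3. While $r>r_\star$: update $\beta$ by Halve$(r,\sqrt\Gamma\,r/r_\star)$, and halve $r$.
4. Set $A=[p]$ and run Query$(A,\Delta/\mu^2,\sqrt\ell/\mu^2)$ in each of $J$ rounds. Treat the values $\Delta z_j/\mu$ as increments of a path over time steps $\Delta$. Delete $j$ from $A$ once $T$, applied to this path, has stopped. Coordinates with $|z_j|>U\mu$ in the first of these rounds are exempt from deletion.
5. Replace $A$ by the output of Sieve$(A,\mu,M)$.
6. With $N=2(1-\gamma)\sigma^2\ell/\mu^2$, run Query$(A,N/(\gamma\sigma^2),N)$. Set $F=\{j\in A:|z_j|>(1+3\gamma)\mu\}$.
7. Return the output of Close$(F,\mu,\gamma,\sqrt\ell)$.

The master stops and returns $\hat\beta^0$ if the budget runs out, if a step is undefined, or if Close exceeds the limits in Lemma 4. We run the algorithm with tolerance $\min(\gamma/9,1/21)$ to obtain (3.1).

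## 4. Optimality of the distributed estimator

The next theorem covers arbitrary messages and any number of rounds. Workers may speak repeatedly.

**Theorem 4.1.** *Assume **C4**, $n_1=m$ and $L\ge\max(1,2\kappa,4\kappa^2/\sigma^2)$. Suppose also that*

$$\log K=o(m),\qquad \ell+p/B=o(\sqrt n),\qquad p/B=o(K/\log K).\tag{4.1}$$

*For every $\gamma\in(0,1)$ there is $\alpha>0$ such that, for all large $n$, every $B$-bit protocol satisfies*

$$\sup_{P\in\mathcal P}P\{\|\hat\beta-\beta_0\|_2\ge(1-\gamma)\psi\}\ge\alpha.\tag{4.2}$$

*With $\psi$ replaced by $\psi_0=\kappa^{-1}\sqrt{2\sigma^2s\ell/n}$, (4.2) holds for every estimator based on the full data.*

We call a sequence the *exact minimax error* if it satisfies the conclusions of both theorems. A fixed larger multiple of it can be guaranteed with arbitrarily high confidence, and a fixed smaller multiple cannot. Substitution in (2.5) gives the threshold.

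**Corollary 4.2.** *Let $n_1=m$ and let $L$ be as above. Suppose that $s\to\infty$, $p/s\to\infty$, $s\ell+\log K=o(m)$ and $\ell\log K=o(K)$, with $K\geq 2$. If $B=bp/\ell$ for a fixed $b>0$, the exact minimax error is*

$$\psi_0\sqrt{\max(1,b_\star/b)},\qquad b_\star=c_\star/\log16\in[0.26,\,0.46].$$

*It equals the centralized minimax error $\psi_0$ if and only if $b\ge b_\star$.*

The two terms in (2.5) combine through a maximum because they draw on different resources. Near the threshold, Step 4 uses almost all the bits but few observations. Step 6 uses almost all the observations but few bits.

## 5. Discussion

We have found the exact minimax error of distributed sparse QR under a bit budget. Global efficiency requires far less than one bit per covariate from each machine, and an unknown dense Hessian is no harder, in the minimax sense, than $\kappa\mathbf I$.

Several questions remain. The constant $c_\star$ is characterized by (2.4), but we have not evaluated it in closed form. Unlike the theorem of Jiang and Yu (2021), ours assumes equal worker sizes, $s\to\infty$ and $p/s\to\infty$. The lower bound is proved only under (4.1), and we do not claim that (3.2) is the least possible number of rounds. Finally, the protocol is designed to attain an asymptotic constant. Its tuning uses $s$, $\kappa$ and $L$, and we have not studied it numerically.

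## Appendix A. Proof of main results

Throughout, $n$ is large and all estimates are uniform over $\mathcal P$. The constant $C$ depends only on $\tau,\kappa,L,\gamma$. At an iterate $\beta$ we write $\delta=\beta-\beta_0$ and $g=g(\beta)$.

Let $\|v\|_*=\|v\|_2+\|v\|_1/\sqrt s$. Sorting the entries into blocks of size $s$ writes $v$ as a sum of $s$-sparse vectors whose Euclidean norms add up to at most $\|v\|_*$. Hence

$$|w^\top v|\le\|w\|_{(s)}\|v\|_*.\tag{A.1}$$

If $P(|w_j|>x)\le2e^{-tx^2}$ for all $j$ and $x$, then

$$E\|w\|_{(s)}^2\le s\ell/t+\sum_jE(w_j^2-\ell/t)_+\le3s\ell/t.\tag{A.2}$$

Condition **C1** gives $|P(\varepsilon\le x|\mathbf X)-\tau-f_{\varepsilon|\mathbf X}(0)x|\le Lx^2/2$. With **C2**, this implies for $\|\delta\|_2\le1$ that

$$\|\mathbf D\|\le C,\quad \|g-\mathbf D\delta\|_2\le C\|\delta\|_2^2,\quad E[X_j^2\{I(Y\le\mathbf X^\top\beta)-\tau\}^2]\le\sigma^2+C\|\delta\|_2.\tag{A.3}$$

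We also use $\|[b]_s-\beta_0\|_2\le2\|b-\beta_0\|_2$ and

$$\|\beta_0+v\|_1-\|\beta_0\|_1\ge\|v\|_1-2\sqrt s\|v\|_2.\tag{A.4}$$

The first lemma follows standard lines; compare Belloni and Chernozhukov (2011) and, for the factor $\log(p/s)$, Bellec et al. (2018).

**Lemma 1.** *For suitable $\lambda_0\asymp\sqrt{\ell/n_1}$ and $r_0\asymp\sqrt{s\ell/n_1}$, with probability at least $1-\gamma-o(1)$ we have $\|\hat\beta^0-\beta_0\|_2\le r_0$ and*

$$|w^\top(\mathbf H-\mathbf D)v|\le Ch\|w\|_*\|v\|_*\quad\text{for all }w,v.\tag{A.5}$$

*Proof.* By (A.3), the population excess check loss at $\beta_0+v$ is at least $\kappa\|v\|_2^2/4$ for small $v$. Fix $a>0$. Symmetrization, contraction, (A.1), (A.2) and Markov's inequality show that, with probability $1-\gamma$, the empirical excess loss differs from it by at most $ab$ on $\{\|v\|_*\le a\}$, where $b=C\sqrt{s\ell/n_1}$.

Take $\lambda_0=2b/\sqrt s$ and $a=37b/\kappa$. Suppose that $\|v\|_*=a$ and that the penalized loss at $\beta_0+v$ is at most its value at $\beta_0$. Then (A.4) gives

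$$ab\le6b\|v\|_2-\kappa\|v\|_2^2/4\le36b^2/\kappa,$$

a contradiction. By convexity, every minimizer lies within $a$ of $\beta_0$. Take $r_0=2a$.

Now condition on the sample $M'$. Given $\mathbf X$, the weight $\varpi=I(|Y-\mathbf X^\top\hat\beta^0|\le h)/(2h)$ has mean within $L\{h+|\mathbf X^\top(\hat\beta^0-\beta_0)|\}$ of $f_{\varepsilon|\mathbf X}(0)$. Thus $\|E\mathbf H-\mathbf D\|\le Ch$. For unit vectors $w,v$ and $i\ge2$,

$$E|\varpi\,w^\top\mathbf X\,v^\top\mathbf X|^i\le i!\,C^ih^{1-i}.$$

Apply Bernstein's inequality over the at most $e^{Cs\ell}$ pairs from $1/4$-nets of the $s$-sparse unit spheres. With probability $1-o(1)$, the deviation of $w^\top\mathbf Hv$ is at most $C\{\sqrt{s\ell/(n_1h)}+s\ell/(n_1h)\}\le Ch$ for all $s$-sparse unit $w,v$. The block decomposition gives (A.5). $\square$

Until the end of the proof of Theorem 3.1, we condition on the master's data and assume the event of Lemma 1. Statements about a routine are conditional on everything preceding it.

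**Lemma 2.** *Let $\|\delta\|_2\le r_0$. Then (2.3) holds with the $G_j$ independent of the data. If $N\ge t$, there is a constant $c_0>0$ such that*

$$P(|z_j-g_j|>x)\le2\exp(-c_0tx^2).\tag{A.6}$$

*The number of bits in the query has variance at most $Ck+C(tp/m)^2/k$, and mean at most*

$$(1+\gamma)\frac{\sigma^2+Cr_0}{m\log4}\,t|A|+Ctr_0^2+Ck.\tag{A.7}$$

*Proof.* Let $\Lambda(z)=\exp(w^\top z-\|w\|_2^2/2)$ and $I=I(w)$. The points $(a_i/\Lambda(Z_i),Z_i)$ form a Poisson process with intensity $dx\otimes N(w,\mathbf I)$. Hence $Z_I\sim N(w,\mathbf I)$, independently of the standard exponential variable $a_I/\Lambda(Z_I)$. Given both, $I-1$ is Poisson with mean at most $a_I$. Thus $E(I|Z_I)\le1+\Lambda(Z_I)$. Since $E\{1/\Lambda(Z_I)\}=1$, Jensen's inequality gives

$$E\log I\le\|w\|_2^2/2+\log2,\qquad EI\le1+e^{\|w\|_2^2}.$$

By Kraft's inequality, the positive integers have a prefix code with lengths at most $(1+\gamma/2)\log_2i+C$. For large $d_0$, encoding $v$ therefore has expected length at most $(1+\gamma)\|v\|_2^2/\log4+C$. Its second moment is at most $C(1+\|v\|_2^4)$. The decoded vector has law $N(v,\mathbf I)$, which proves (2.3). The gradient summands are sub-Gaussian, which gives (A.6).

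For the vector $v$ of one worker, (A.3), **C2** and $mr_0^2\le Cp$ give

$$E\|v\|_2^2\le\frac tk\Big\{\frac{|A|(\sigma^2+Cr_0)}m+Cr_0^2\Big\},\qquad E\|v\|_2^4\le C\Big(\frac{tp}{km}\Big)^2.$$

Sum over the $k$ independent workers. $\square$

**Lemma 3.** *Let $\|\delta\|_2\le\min(r_0,V\sqrt s\,\nu)$ and $M\ge48/c_0$. The output $A'$ of Sieve$(A,\nu,M)$ satisfies $E|A'|\le|A|/q+CV^2s$, and*

$$g_j^2P(j\in A\setminus A')\le C\nu^2/M\quad\text{whenever }|g_j|>\nu.$$

*The values of $t$ add up to at most $CM\log(eq)/\nu^2$. The expected total area is at most $CM\{|A|+V^2s\log(eq)\}/\nu^2$.*

*Proof.* By (A.3), at most $CV^2s$ coordinates have $|g_j|>\nu/4$. By (A.6), any other coordinate survives query $i$ with probability at most $2\exp(-c_0M2^i/16)\le\exp(-2^{i+1})$. The bounds on size and cost follow by summation, using $\log q\le2^{i_0}\le2\log(eq)$.

If $|g_j|>\nu$, deletion forces $|z_j-g_j|\ge|g_j|/2$ in some query. Chebyshev's inequality bounds $g_j^2$ times the probability of this by $C\sum_i\nu^2/(2^iM)$. $\square$

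The next lemma removes the effect of the off-diagonal entries of $\mathbf D$.

**Lemma 4.** *Fix $V,\gamma'>0$. Let $\beta$ be $s$-sparse, $\|\delta\|_2\le\min(r_0,V\sqrt s\,\nu)$ and $|F|\le Vs$. There is a constant $C'$, depending also on $V$ and $\gamma'$, such that with probability at least $1-C'/M$, Close$(F,\nu,\gamma',M)$ stops within $C'$ passes and returns $\hat\beta$ with*

$$\kappa\|\hat\beta-\beta_0\|_2\le\|g_{S\setminus F}\|_2+3\gamma'\sqrt s\,\nu.$$

*Proof.* Put $x=\gamma'\sqrt s\,\nu$. Consider the first $i_1$ passes, where $i_1$ is a constant exceeding $16\|\mathbf D\|^2V^2/\gamma'^2$. The sets $F_i$ in these passes have size $O(s)$. Let $\delta_i$ be the projection of $\delta$ onto the vectors supported on $F_i$, in the inner product defined by $\mathbf D$. Then $(\mathbf D\delta_i)_{F_i}=(\mathbf D\delta)_{F_i}$ and $\|\delta_i\|_2\le C\|\delta\|_2$. Moreover,

$$\hat\delta_i-\delta_i=\mathbf H_{F_i\times F_i}^{-1}\{(z-g)+(g-\mathbf D\delta)+(\mathbf D-\mathbf H)\delta_i\}_{F_i}.$$

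By (A.3) and (A.5), the inverse has norm at most $2/\kappa$, and the last two terms have norm $o(x)$ on $F_i$. The first has mean squared norm $O(x^2/M)$. With probability $1-C'/M$, all these passes therefore satisfy

$$\kappa\|\hat\delta_i-\delta_i\|_2\le x,\qquad\|\mathbf H\hat\delta_i-\mathbf D\delta_i\|_{(s)}\le x/2.\tag{A.8}$$

A pass that does not stop has $\|(\mathbf D\delta_i)_{F_i^+}\|_2>x/2$. On $F_i^+$ we have $\mathbf D\delta_i=\mathbf D\delta-\mathbf D(\delta_{i+1}-\delta_i)$. The sets $F_i^+$ are disjoint, and the increments $\delta_{i+1}-\delta_i$ are $\mathbf D$-orthogonal. Summing over such passes gives

$$\sum_i\|(\mathbf D\delta_i)_{F_i^+}\|_2^2\le2\|\mathbf D\delta\|_2^2+2\|\mathbf D\|\,\delta^\top\mathbf D\delta\le4\|\mathbf D\|^2V^2s\nu^2.$$

So the routine stops within $i_1$ passes.

At the last pass, $v=\delta-\delta_i$ is supported on $F_i\cup S$, and $(\mathbf Dv)_{F_i}=0$. Hence $\kappa\|v\|_2^2\le v^\top\mathbf Dv\le\|v\|_2\|(\mathbf Dv)_{S\setminus F_i}\|_2$. The stopping rule, $|S|\le s$ and (A.8) give

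$$\kappa\|v\|_2\le\|(\mathbf D\delta)_{S\setminus F_i}\|_2+\|(\mathbf D\delta_i)_{S\setminus F_i}\|_2\le\|g_{S\setminus F}\|_2+o(x)+3x/2.$$

Finally, $\hat\beta-\beta_0=v-(\hat\delta_i-\delta_i)$. $\square$

**Lemma 5.** *For suitable $C_1,C_2$, the following holds when $\beta$ is $s$-sparse, $\|\delta\|_2\le r\le r_0$ and $\omega\ge1$.*

*(i) If $r'\ge C_1hr$, Newton$(r',\omega)$ has error at most $r'$ with probability at least $1-1/\omega$.*

*(ii) Halve$(r,\omega)$ has error at most $r/2$ with probability at least $1-1/\omega$. It makes at most $C\log(eq)$ queries, whose values of $t$ add up to at most $C\omega s\ell/r^2$. Its expected area is at most $C\omega ps\ell/(qr^2)$.*

*Proof.* (i) By (A.3) and (A.5), $\|g-\mathbf H\delta\|_{(s)}\le Chr\le\lambda\sqrt s/4$. By (A.2) and (A.6), $\|z-g\|_{(s)}\le\lambda\sqrt s/4$ with probability $1-1/\omega$. If the objective (2.1) at $\beta_0+v$ is at most its value at $\beta_0$, then (A.1) and (A.4) yield

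$$0\le v^\top\mathbf Hv\le5\lambda\sqrt s\|v\|_2-\lambda\|v\|_1.$$

Thus $\|v\|_*\le6\|v\|_2$, and (A.5) gives $v^\top\mathbf Hv\ge\kappa\|v\|_2^2/2$. Hence $\|v\|_2\le10\lambda\sqrt s/\kappa=r'/2$. In particular a minimizer exists. Thresholding at most doubles its error.

(ii) Apply Lemma 3 with $V=12/\kappa$. In the query following Sieve, the expected number of survivors with $|g_j|\le\nu/4$ is at most $2p\exp(-c_0M\ell/16)\le Cs/M$. The deletion bound of Lemma 3 also holds for this query. With probability $1-C/M$, therefore, $|F|\le Cs$ and $\|g_{S\setminus F}\|_2\le2\sqrt s\,\nu$. Lemma 4 gives error at most $3\sqrt s\,\nu/\kappa=r/4$ before thresholding, except with probability $C/M$. The cost bounds follow from Lemmas 3 and 4, since $q\le\ell$ and $s\ell\le p$. $\square$

**Lemma 6.** *We have $2/e\le c_\star\le2\sqrt3/e$. For each $\gamma\in(0,1)$ there are $M_1<\infty$ and a finitely supported probability $\pi$ on $R\setminus\{0\}$ such that, whenever $ET\le1$,*

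$$\sum_u\pi(u)u^2E\min\{e^{uW_T-u^2T/2},M_1\}\ge(1-\gamma)c_\star.\tag{A.9}$$

*Proof.* Jensen's inequality gives $\phi_T(u)\ge e^{-u^2/2}$. Taking $u^2=2$ proves the lower bound.

For the upper bound, let $T_\pm=\inf\{t:\pm W_t\le t-1/2\}$, so that $ET_\pm=1/2$. For $T=\max(T_+,T_-)$, the formula for hitting a line gives $u^2\phi_T(u)\le u^2\min(1,e^{1-|u|})\le4/e$. Let $x=E\min(T_+,T_-)$. Wald's identity and Jensen's inequality give $x\ge(1/2-x)^2$. Hence $ET=1-x\le\sqrt3/2$, and scaling gives the bound.

For (A.9) we use compactness of randomized stopping times (Baxter and Chacon, 1977). A pair $(W,T)$ is admissible exactly when $W$ is Brownian and, for every $t$, its increments after $t$ are independent of $(W_{\cdot\wedge t},T\wedge t)$. This property and $ET\le1$ pass to weak limits, and the laws are tight. They therefore form a compact set, which is convex by randomization.

By monotone convergence, each law in this set satisfies $u^2E\min\{e^{uW_T-u^2T/2},M_1\}>(1-\gamma)c_\star$ for some $u\neq0$ and $M_1$. These conditions are open, so finitely many $u$ and one $M_1$ suffice. The corresponding vectors of expectations form a convex set disjoint from the orthant where all entries are at most $(1-\gamma)c_\star$. A separating hyperplane supplies $\pi$. $\square$

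**Proof of Theorem 3.1.** Run Algorithm 1 with tolerance $\gamma<1/20$. We show that its error is at most $(1+9\gamma)\psi$, except with probability $5\gamma+o(1)$. We may assume $\psi<r_0$, so $\mu\to0$. Since $n\sim Km$, the definitions of $\mu$ and $q$ give

$$\frac p{m\mu^2}\le\frac{p\ell}{qm\mu^2}\le CKB.\tag{A.10}$$

We analyze the algorithm without its bit cap, count bits up to the first failure, and verify that the cap is respected. The constants are chosen in the order $\Gamma,M,\vartheta,J,U$, where $\vartheta$ is a small auxiliary constant. The constant $C$ does not depend on them.

*Steps 2 and 3.* Lemma 5 and geometric summation show that the total failure probability is at most $C/\sqrt\Gamma\le\gamma$. The values of $t$ add up to at most $C\Gamma^{-3/2}\ell/\mu^2$, and the expected area is at most $C\Gamma^{-3/2}p\ell/(q\mu^2)$. On success, the iterate used in Steps 4–7 satisfies

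$$\|\delta\|_2\le\min(r_0,\Gamma\sqrt s\,\mu),\qquad \|g\|_2^2=O(s\mu^2).\tag{A.11}$$

*Rounds and observations.* We have $r_0^2/r_\star^2\le C\min(n/n_1,KB)$. Every Newton step but the last contracts $r$ by $C_1h$. There are $O(\log(eq))$ calls to Halve, and Steps 4–7 take $O(\log(eq))$ rounds. This proves (3.2). As $q\le\min(K,KB)$, the number of queries is also $o(\min(K,KB))$.

Step 6 requests at most $(1-\gamma)n$ observations, and Steps 2 and 3 at most $C\Gamma^{-3/2}n$. The other steps, the rounding to whole workers and the master account for $o(n)$. For large $\Gamma$ there are thus enough unused workers. Over the whole algorithm, the values of $t$ and $N$ add up to $O(\ell/\mu^2)$. By (A.10) and $s\ell^2=o(p)$, the last two terms of (A.7) contribute $o(KB)$ in total.

*The rule in Step 4.* By (2.4) and scaling, choose $T$ with

$$ET\le(1-4\gamma)c_\star,\qquad\sup_uu^2\phi_T(u)\le1+5\gamma.$$

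Set $\Delta=\gamma c_\star$ and take $J$ with $P(T>J\Delta)<\vartheta/2$. Take $U$ so large that

$$P\{|N(0,1/\Delta)|>U\}<\min(\vartheta/2,1/J),$$

and that $4E\{\eta^2I(|\eta|>U)\}\le\gamma^2$ for every variable $\eta$ with tails bounded by $2\exp(-c_0\Delta x^2)$.

To apply $T$, the master interpolates each path with independent Brownian bridges and draws one uniform variable per coordinate. It stops at the first positive grid time $t$ at which $P(T\le t\mid W)$ exceeds that variable. This conditional probability depends only on the path up to $t$. For an exact Brownian path with drift $u$, the deletion probability is at most $\phi_T(u)$.

Put $u_j=g_j/\mu$, and imagine that all $J$ increments are generated for every coordinate. Given the data, they are independent across rounds and coordinates. By (2.3), they differ from Brownian increments with drift $u_j$ only by the shifts $\Delta\xi_j/\mu$, whose mean magnitude is $O(\ell^{-1/4})$. We can therefore couple the paths with independent exact Brownian paths so that each pair disagrees with probability $o(1)$, uniformly in $j$.

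*Bits in Step 4.* By (A.11), all but $O(\sqrt{sp})=o(p)$ coordinates have $|u_j|\le(s/p)^{1/4}$. For these, the exact path on $[0,J\Delta]$ is within $o(1)$ in total variation of a driftless one. A driftless coordinate is observed for mean time less than $ET+2\Delta\le(1-2\gamma)c_\star$. It survives with probability less than $\vartheta$.

The law of large numbers and the coupling show that, with probability $1-o(1)$, at most $\vartheta p$ coordinates survive and the total area is at most $(1-2\gamma)c_\star p/\mu^2$. By Lemma 2 and (A.10), the conditional variance of the length of each query is

$$O\{k+p^2/(\sqrt\ell\,m\mu^2)\}=o(K^2B^2).$$

Since $(1+\gamma)(1-2\gamma)<1-\gamma$, (A.7) and (2.5) show that Step 4 uses at most $(1-\gamma)KB$ bits with probability $1-o(1)$.

*The remaining bits.* By Lemmas 3 and 4, Steps 5–7 have expected area at most $C(M+1)\vartheta p\ell/(q\mu^2)+o(p/\mu^2)$. The expected number of bits outside Step 4 is thus at most

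$$C\{\Gamma^{-3/2}+(M+1)\vartheta\}KB+o(KB)\le\gamma^2KB,$$

for large $\Gamma$ and small $\vartheta$. That number exceeds $\gamma KB$ with probability at most $\gamma$.

*The size of $F$.* By (A.3), a centered gradient summand has log moment generating function at most $y^2(\sigma^2+Cr_0+C|y|)/2$ for $|y|\le1$. In Step 6, Chernoff's bound and $\mu\to0$ therefore give

$$P\{|z_j-g_j|>(1+2\gamma)\mu\}\le2\exp\Big\{-\frac{(1-\gamma)(1+2\gamma)^2}{1+\gamma+o(1)}\,\ell\Big\}=o(s/p).$$

Only $O(s)$ coordinates have $|g_j|>\gamma\mu$. Hence $|F|=O(s)$ with probability $1-o(1)$.

*The error.* Each $j\in S$ with $|u_j|\le1+4\gamma$ contributes at most $1+9\gamma$ to $\|g_{S\setminus F}\|_2^2/\mu^2$. Let $S'$ contain the other indices of $S$. Their contributions arise in four ways.

- Deletion in Step 4 with $|u_j|\le2U$. For the exact paths, the contributions are independent and bounded, with means at most $1+5\gamma$. As $s\to\infty$, the actual total is at most $(1+5\gamma)|S'|+o_p(s)$.
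- Deletion in Step 4 with $|u_j|>2U$. In the first round, $\eta=(z_j-g_j)/\mu$ must satisfy $|\eta|\ge|u_j|/2>U$. By the choice of $U$, the total has mean at most $\gamma^2s$.
- Deletion in Step 5. By Lemma 3, the total has mean at most $Cs/M\le\gamma^2s$ for large $M$.
- Deletion in Step 6. This forces $|z_j-g_j|\ge\gamma|g_j|/2$, so the total has mean $O(s/\ell)$.

By Markov's inequality, $\|g_{S\setminus F}\|_2^2\le(1+12\gamma)s\mu^2$ except with probability $2\gamma+o(1)$. Lemma 4, with $M=\sqrt\ell\to\infty$, now gives $\|\hat\beta-\beta_0\|_2\le(1+9\gamma)\psi$. Including Lemma 1, the failure probabilities add up to $5\gamma+o(1)$. $\square$

**Proof of Theorem 4.1.** It suffices to prove the claim for small $\gamma$, with $1-O(\gamma)$ in place of $1-\gamma$. The product structure of transcripts, truncation and averaging over coordinates are used as in Braverman et al. (2016). Inequality (A.14) is a standard change of measure; compare Acharya et al. (2022, Lemma 1.7). The exact constant comes from embedding the transcript in Brownian motion.

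*A submodel.* Put $\kappa'=(1+\gamma)\kappa$. The density $\kappa'\exp\{-\kappa'\rho_\tau(x)/\sigma^2\}$ has $\tau$-quantile zero and Fisher information $I_0=\kappa'^2/\sigma^2$. Convolve it with a normal density of small fixed variance $w$, and recenter at the $\tau$-quantile. The resulting density $f$ satisfies **C1** and $f(0)\ge\kappa$.

Its score $\zeta=-f'/f$ is a conditional expectation of the original bounded score. Hence $\zeta$ is bounded and $E\zeta(\varepsilon)^2\le I_0$. Log-concavity and Gaussian convolution give $0\le\zeta'\le1/w$. Take $\mathbf X\sim N(0,\mathbf I_p)$ independent of $\varepsilon\sim f$. For every $s$-sparse coefficient $b$, the resulting law $P_b$ belongs to $\mathcal P$.

*Reduction to one coordinate.* Draw $S$ uniformly among sets of size $s$. Give $\beta_0$ independent entries $\nu u$ on $S$, with $u$ drawn from a fixed finitely supported law $\pi$. Both choices of $\nu$ below satisfy $n\nu^4\to0$, by (4.1). Let $\hat S$ index the $\lceil s\ell\rceil$ largest entries of $|\hat\beta|$, and put

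$$\mathcal Z=\|\beta_{0,S\setminus\hat S}\|_2^2/(s\nu^2).$$

This variable is bounded. If $\|\hat\beta-\beta_0\|_2\le\|\beta_0\|_2$, then $\|\hat\beta_{S\setminus\hat S}\|_2^2\le\|\hat\beta\|_2^2/\ell=o(s\nu^2)$. In every case, therefore,

$$\|\hat\beta-\beta_0\|_2\ge\sqrt s\,\nu\{\sqrt{\mathcal Z}-o(1)\}.\tag{A.12}$$

If $E\mathcal Z\ge(1-\gamma)z_0-o(1)$ for a constant $z_0>0$, boundedness gives $P\{\mathcal Z\ge(1-2\gamma)z_0\}\ge\alpha>0$.

Remove a uniformly chosen entry from $S$, and call the remaining vector $b$. The removed index $j$ is uniform among the $d=p-s+1$ zeros of $b$, and

$$E\mathcal Z=E_{b,j}\sum_u\pi(u)u^2P_{b+\nu ue_j}(j\notin\hat S).\tag{A.13}$$

Fix $b$. Below, probabilities and expectations also average over $j$, and $P=P_b$. Then $P(j\in\hat S)\le\lceil s\ell\rceil/d\le2\ell e^{-\ell}$.

Put $\varepsilon_i=Y_i-\mathbf X_i^\top b$. Under $P_{b+\nu ue_j}$, the pair $(\varepsilon_i,X_{ij})$ has density $f(y-\nu ux)\varphi(x)$, where $\varphi$ is the standard normal density. Replace it by $f(y)\varphi\{x-\nu u\zeta(y)\}$. The log ratio of the two densities is $O\{\nu^2(1+x^2)\}$, so their squared Hellinger distance is $O(\nu^4)$. The resulting law $Q_u$ of the sample is thus within $o(1)$ in total variation of the original alternative.

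Let $M_k$ index the observations on machine $k$. The density of $Q_u$ with respect to $P$ is

$$\prod_{k=1}^K\exp(u\nu_kG_{kj}-u^2\nu_k^2/2),\qquad \nu_k^2=\nu^2\sum_{i\in M_k}\zeta(\varepsilon_i)^2,\quad G_{kj}=\frac\nu{\nu_k}\sum_{i\in M_k}\zeta(\varepsilon_i)X_{ij}.$$

Under $P$, given the $\varepsilon_i$, the $G_{kj}$ are independent standard normal variables.

*The centralized term.* Let $\pi$ be the point mass at $1$, and take $\nu^2=2(1-\gamma)\ell/(nI_0)$. Given the $\varepsilon_i$, the log likelihood ratio has law $N(V/2,V)$ under $Q_1$, where $V=\sum_k\nu_k^2\le2\{1-\gamma+o_p(1)\}\ell$. Hence

$$Q_1(j\in\hat S)\le o(1)+e^{(1-\gamma/2)\ell}P(j\in\hat S)=o(1).$$

Thus $E\mathcal Z\to1$. Since $s\nu^2=\{1-O(\gamma)\}\psi_0^2$, (A.12) proves the claim for estimators based on the full data.

*The communication term: truncation.* Now take $\pi$ and $M_1$ from Lemma 6, and set

$$\nu^2=\frac p{(1+2\gamma)I_0\,nB\log4},\qquad\bar\nu^2=(1+\gamma)mI_0\nu^2,\qquad\eta_n=2\bar\nu\sqrt{\log K}.$$

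By (4.1), $\eta_n\to0$. Hoeffding's inequality and $\log K=o(m)$ give $\max_k\nu_k\le\bar\nu$ with probability $1-o(1)$.

For a worker with $\nu_k\le\bar\nu$, let $U_{kj}$ be $\nu_k$ times the truncation of $G_{kj}$ to $[-2\sqrt{\log K},2\sqrt{\log K}]$. For the other workers and for the master, let $U_{kj}=0$. Then $|U_{kj}|\le\eta_n$. Let $\mathcal F_0$ be generated by $j$, all the $\varepsilon_i$, the master's data and the shared randomness. Define

$$L_{kj}=e^{uU_{kj}}/E(e^{uU_{kj}}|\mathcal F_0),\qquad d\tilde Q_u/dP=\prod_kL_{kj}.$$

When $\max_k\nu_k\le\bar\nu$, this changes the conditional law of each worker's data by $O(K^{-2})$ in total variation, and that of the master's data by $O(\bar\nu)$. Hence $\tilde Q_u$ is within $o(1)$ of $Q_u$.

*Information in the transcript.* Let $\mathcal F_i$ be generated by $\mathcal F_0$ and the first $i$ bits, and let $\mathcal F$ include all the bits. Given $\mathcal F_0$, the workers' inputs, including their private randomness, are independent under $P$. The inputs consistent with a given string of bits form a product set. They therefore remain independent given $\mathcal F_i$, and a bit changes only the conditional law of its sender's input.

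Suppose that, given $\mathcal F_0$, each $V_{kj}$ is a centered $c$-Lipschitz function of $G_{kj}$. Gaussian concentration and Jensen's inequality show that any event $\mathcal E$ concerning worker $k$ satisfies

$$\sum_j\{E(V_{kj}|\mathcal E,\mathcal F_0)\}^2\le2c^2\log\{1/P(\mathcal E|\mathcal F_0)\}.$$

Apply this to the factors of the product set and sum over the workers. The transcript has entropy at most $KB\log2$. After averaging over $j$, we obtain

$$E\sum_{k\ge2}\{E(V_{kj}|\mathcal F)\}^2\le c^2KB\log4/d.\tag{A.14}$$

Put $x_k=E(U_{kj}|\mathcal F)$ and $y_k=E(L_{kj}-1-uU_{kj}|\mathcal F)$. The two integrands are centered, with Lipschitz constants at most $\bar\nu$ and $C\eta_n\bar\nu$. Since $n=Km$ and $d\sim p$, (A.14) gives

$$E\sum_kx_k^2\le1,\qquad E\Big(\sum_ky_k\Big)^2=E\sum_ky_k^2\le C\eta_n^2.$$

The equality uses independence of the inputs given $\mathcal F$ and given $\mathcal F_0$. The density of $\tilde Q_u$ on $\mathcal F$ is $\Lambda_u=\prod_k(1+ux_k+y_k)$, and $|ux_k+y_k|\le C\eta_n$. Expanding the logarithm gives

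$$E\Big|\log\Lambda_u-u\sum_kx_k+\frac{u^2}2\sum_kx_k^2\Big|\le C\eta_n.\tag{A.15}$$

*Brownian embedding.* Let $d_i$ be the increments of the martingale $\sum_kE(U_{kj}|\mathcal F_i)$, which starts at zero. If worker $k(i)$ sends bit $i$, only its term changes. Thus $|d_i|\le2\eta_n$ and

$$\sum_kx_k^2-\sum_id_i^2=2\sum_iE(U_{k(i)j}|\mathcal F_{i-1})\,d_i.$$

Consequently $E\sum_id_i^2=E\sum_kx_k^2\le1$, and the displayed difference has second moment at most $4\eta_n^2$.

Given $\mathcal F_{i-1}$, the increment $d_i$ has mean zero and at most two values. Realize it by running an independent Brownian motion $W$ until its increment reaches one of these values, and let $t_i$ be the time taken. If $d_i$ is identically zero, set $t_i=0$ and draw the bit with auxiliary randomness. This reproduces the joint law of $\mathcal F_0$ and the transcript.

The sum $T=\sum_it_i$ is a randomized stopping time that does not depend on $u$. It satisfies $W_T=\sum_kx_k$ and $ET=E\sum_id_i^2\le1$. By Itô's formula, $\sum_i(d_i^2-t_i)$ is a stochastic integral up to $T$ with integrand bounded by $4\eta_n$. Its second moment is at most $16\eta_n^2$. Together with (A.15), this yields

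$$E|\log\Lambda_u-uW_T+u^2T/2|\le C\eta_n.$$

The function $x\mapsto\min(e^x,M_1)$ is Lipschitz, so

$$\tilde Q_u(j\notin\hat S)\ge E\min(\Lambda_u,M_1)-M_1P(j\in\hat S)\ge E\min\{e^{uW_T-u^2T/2},M_1\}-o(1).$$

All remainders are uniform in $b$ and in the protocol. By (A.9) and (A.13), $E\mathcal Z\ge(1-\gamma)c_\star-o(1)$. Finally,

$$c_\star s\nu^2=\{1-O(\gamma)\}\frac{\sigma^2}{\kappa^2}\,\frac sn\,\frac{c_\star p}{B\log4}.$$

For each $n$, use whichever of the two priors gives the larger bound in (A.12). This proves (4.2). $\square$
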